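# On Learning Width-2 Branching Programs by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergün, Kumar and Rubinfeld proved that width-2 branching programs of length $l$ are efficiently PAC-learnable under every distribution, with hypotheses of width at most $2l$. We give a short proof of this theorem. The learner repeats one operation: when its hypothesis misclassifies an example, it adds one equation to one linear system. An invariant and a dimension count establish correctness, and also give an $O(l^2)$ mistake bound. The proof extends to any finite alphabet. We then deduce their second result, proper learning under the uniform distribution, and extend it to all product distributions.

## 1 Introduction

Under cryptographic assumptions, finite automata cannot be learned efficiently from random examples [8]. It is therefore natural to ask which restricted automata can be. Ergün, Kumar and Rubinfeld [5] studied this question for branching programs that read their input once, from left to right. Their main theorem ([5], Lemma 3 and Theorem 4) says that programs of width 2 and length $l$ can be learned in polynomial time under an arbitrary distribution, the hypothesis being a program of width at most $2l$.

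A transition of a width-2 program either permutes the two states or merges them. The output is an affine function of the letters read after the last merge. The difficulty is that the learner does not know which transitions merge.

The algorithm of [5] sweeps backwards through the stages. Whenever the remaining examples that use some transition fit an affine function, it accepts that transition as a merge and removes those examples. The transition may not really be a merge, and one must show that the leftover examples can still be explained. This is done by a reverse induction, with three cases, that rewires the target stage by stage. A second phase glues the resulting pieces together.

Our learner never accepts a transition and never removes an example. It starts by allowing every transition to be a merge followed by any affine function, and it eliminates possibilities as mistakes occur. The correctness proof is the observation that a true possibility is never eliminated (Claim 1). There is no leftover problem to analyze, the target is never rewritten, and we never ask whether the surviving transitions really merge.

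This gives the theorem of [5] with the same bound on the width (Theorem 4), by a different algorithm. The proof uses only elementary linear algebra and the union bound. Sections 4.3 and 4.4 recover the other learning results of [5] and are not needed for the main theorem.

## 2 Related Work

The structure of width-2 programs was studied by Borodin, Dolev, Fich and Paul [3]. Equation (1) below is the observation behind Claim 1 of [5], and our hypotheses have essentially the form of those in [5].

Bshouty, Tamon and Wilson [4] properly learn the larger class of strict width-2 programs under any distribution. They first characterize these programs as decision lists with parity functions at the leaves, which brings the problem within reach of Rivest's covering method [12]. Like the method of [5], covering selects a rule, removes the examples it explains, and needs an argument that a further rule exists. We use neither the characterization nor covering.

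Learning from equivalence queries, and hence with a polynomial mistake bound, is also known. Bergadano, Bshouty, Tamon and Varricchio [1] treat width-2 programs with a bounded number of sinks. Nakamura [11] uses $O(l^3)$ queries for ordered width-2 programs when the order of the variables is unknown. These results concern larger classes than ours, and we claim no priority for attaching a linear system to each literal. On-line learners for decision lists, such as the nested-difference algorithm of [6], must discover the priorities of the rules through a hierarchy of levels. In the model of [5] the order of the stages supplies the priorities, so no hierarchy is needed.

Starting with all candidates and discarding the refuted ones is the method of Valiant's algorithm for conjunctions [13] and of Mitchell's version spaces [10]. Bounding mistakes by the shrinking of a candidate set is the halving argument (see [9]). Learning parities by linear algebra appears in [7], and the passage from consistency to learning is Occam's razor [2]. Our contribution is to combine these tools so that Claim 1 suffices, together with the rounding argument of Claim 5.

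## 3 Definitions

Inputs are strings $x=x_1\dots x_l\in\{0,1\}^l$, with $l\ge1$. A *width-$w$ branching program*, or *automaton*, has columns $0,\dots,l$ of at most $w$ states each. It begins at a start state in column 0. At stage $k$ it moves from column $k-1$ to column $k$ by a map $\tau_{k,x_k}$. Each state of column $l$ is labeled with an output bit. We write $\mathcal W_w$ for the class of these programs and $M^*\in\mathcal W_2$ for the target.

A *sample* is a list of examples $\langle x,M^*(x)\rangle$. In the PAC model the inputs are drawn independently from an unknown distribution. The *error* of a hypothesis $h$ is $\Pr[h(x)\ne M^*(x)]$ under that distribution. Throughout, $0<\epsilon,\delta<1$.

For width 2, we identify each column with $\mathbb F_2$. By absorbing the output labels into the last stage, we take the final state to be the output. We also put $x_0=0$ and let $\tau_{0,0}$ be the constant map to the start state.

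The *transitions* are the $2l+1$ pairs $(0,0)$ and $(k,b)$, where $1\le k\le l$ and $b\in\{0,1\}$. The *transitions of $x$* are $(0,x_0),\dots,(l,x_l)$, in this order.

### 3.1 Affine Functions

Let $\mathcal L_k$ be the set of functions $a+\sum_{j>k}a_jx_j$ with coefficients in $\mathbb F_2$.

Each map $\tau_t:\mathbb F_2\to\mathbb F_2$ is either $s\mapsto c_t$ or $s\mapsto s+c_t$, where $c_t=\tau_t(0)$. In the first case we call $t$ *merging*. In particular, $(0,0)$ is merging. A merging transition overwrites the state, and every other transition adds a bit to it. So if $t=(k,b)$ is the last merging transition of $x$, then

$$M^*(x)=c_{k,b}+\sum_{j>k}c_{j,x_j}.\tag{1}$$

Write $g_t^*(x)$ for the right-hand side. Every function of a single bit is affine, so $g_t^*\in\mathcal L_k$.

## 4 Width-2 Automata

We first give the distribution-free algorithm and its proof. We then turn to larger alphabets and to proper learning.

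### 4.1 The Distribution-Free Algorithm

For each transition $t=(k,b)$, the learner keeps a set $V_t\subseteq\mathcal L_k$ of candidates. Call $t$ *live* if $V_t\neq\emptyset$, and in that case let $g_t$ be any chosen member of $V_t$. The current hypothesis is

$$h(x)=g_t(x),\qquad\text{where $t$ is the last live transition of $x$.}\tag{2}$$

On a sample $D$, the learner proceeds as in Figure 1.

```
Eliminate(D)
  V_(k,b) = L_k for every transition (k,b)
  while some <x,y> in D has h(x) ≠ y do
      t = the last live transition of x
      V_t = { g in V_t : g(x) = y }
  return h
```

Figure 1: Learning by Elimination

The condition $g(x)=y$ is a linear equation in the coefficients of $g$. We store $V_t$ as its list of equations. After each change, Gaussian elimination either finds a new $g_t$ or reports that $V_t$ is empty.

### 4.2 Correctness of the Algorithm

The first claim says that the truth is never eliminated.

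**Claim 1** *At all times, $g_t^*\in V_t$ for every merging transition $t$ of $M^*$. In particular, $(0,0)$ stays live, so $h$ is defined on all inputs.*

**Proof:** This holds initially. Suppose it holds before an iteration, so that all merging transitions are live. The iteration changes only $V_t$, where $t$ is the last live transition of some example $x$. If $t$ is merging, it must therefore be the last merging transition of $x$. By (1), $g_t^*(x)=M^*(x)=y$, and $g_t^*$ is kept. □

Put $B=(2l+1)(l+2)$.

**Claim 2** *The loop is executed at most $B$ times.*

**Proof:** A nonempty $V_t$ is an affine space of dimension at most $l+1$. An iteration that updates $V_t$ removes $g_t$, because $g_t(x)=h(x)\ne y$. It thus lowers the dimension of $V_t$ or makes $V_t$ empty. This can happen at most $l+2$ times for each of the $2l+1$ transitions. □

**Lemma 3** *Algorithm* **Eliminate** *runs in time polynomial in $l$ and $|D|$. It returns a hypothesis consistent with $D$, which can be written in polynomial time as a program in $\mathcal W_{2l}$.*

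**Proof:** The time bound follows from Claim 2, and consistency is the stopping condition.

To compute (2) from left to right, remember the latest live transition $t$ and the running sum of $g_t$. On meeting a live transition, replace $t$ by it and restart the sum at the constant term of its function.

After stage $j$ there are at most $j+1$ possible values of $t$. Indeed, there is one after stage 0, a stage with two live transitions leaves exactly two, and any other stage adds at most one. Columns $0,\dots,l-1$ therefore need at most $2l$ states each. Column $l$ needs only the sum. □

**Theorem 4** *Width-2 automata are PAC-learnable in polynomial time under every distribution, with hypotheses in $\mathcal W_{2l}$. Specifically, given*

$$n=\left\lceil\frac{B\ln2+\ln(1/\delta)}{\epsilon}\right\rceil=O\!\left(\frac{l^2+\log(1/\delta)}{\epsilon}\right)$$

*random examples,* **Eliminate** *returns a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.*

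**Proof:** A hypothesis (2) is specified by giving, for each transition, one of at most $2^{l+1}$ functions or the fact that it is not live. There are thus at most $2^B$ hypotheses. The probability that one with error above $\epsilon$ is consistent with the sample is at most $2^B(1-\epsilon)^n\le\delta$. Now apply Lemma 3. □

This completes the proof of the main theorem.

**Remark (mistake bound).** Claims 1 and 2 use only that each processed example is correctly labeled and is misclassified by the current $h$. The same update rule therefore makes at most $B$ mistakes on any on-line sequence of inputs.

**Remark (sample size).** The proof in [5] uses $O((\log|\mathcal W_{2l}|+\log(1/\delta))/\epsilon)$ examples, and our sample size is within this bound. To see this, note that a program of width $2l$ can use the position of the last 1 in the first half of its input to select an arbitrary parity of the second half. Hence $\log|\mathcal W_{2l}|=\Omega(l^2)$. The same example shows that the estimate $|\mathcal W_{2l}|=O(2^{8l})$ printed in that proof is too small. This does not affect the theorem of [5], but it means that neither proof gives a sample size linear in $l$.

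### 4.3 Larger Alphabet Size

For an alphabet of $m\ge2$ letters, let $\mathcal L_k$ consist of the functions $a+\sum_{j>k}\phi_j(x_j)$, where each $\phi_j$ maps letters to $\mathbb F_2$ and $\phi_j(0)=0$. This vector space has dimension at most $(m-1)l+1$ and contains the right-hand side of (1). The proofs above now apply with

$$B=(ml+1)\big((m-1)l+2\big).$$

In Lemma 3, each stage either leaves exactly $m$ possible values of $t$ or adds at most $m-1$. After stage $j<l$ there are at most $1+(m-1)j\le(m-1)l$ of them. We obtain hypotheses of width at most $2(m-1)l$ in time polynomial in $m$ and $l$, as in Section 4.3 of [5].

### 4.4 Proper Learning Under Product Distributions

We return to the binary alphabet and assume that the bits of $x$ are independent, with arbitrary unknown biases. We now want a hypothesis in $\mathcal W_2$.

For uniform inputs, [5] obtains one by showing that certain random linear systems have full rank, and then reconstructing the stages of the target. We need no rank estimate. We show that all the live transitions can be treated as merges, whether or not they merge in $M^*$.

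#### 4.4.1 The Proper Learning Algorithm

For a set $A$ of transitions containing $(0,0)$, let $\mathcal W_2(A)$ be the set of width-2 programs whose merging transitions are exactly those in $A$. Such a program is specified by its $2l+1$ bits $c_t$. By (1), applied to that program, agreement with an example is one linear equation in these bits. Gaussian elimination therefore finds a member of $\mathcal W_2(A)$ consistent with a given sample whenever one exists. The algorithm is shown in Figure 2.

```
Proper_Eliminate(ε, δ)
  r = ceil( log_2(2/δ) )
  q = ceil( ((2l+1) ln 2 + ln(2r/δ)) / ε )
  repeat r times
      run Eliminate on a fresh sample, of the size given by
        Theorem 4 for error 1/(4q) and failure probability 1/4
      A = the set of live transitions
      draw q fresh examples
      if some program in W_2(A) is consistent with them, return it
  return an arbitrary program in W_2
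```

Figure 2: Proper Learning

**Claim 5** *Let $h$ be returned by* **Eliminate**, *and let $A$ be its set of live transitions. Under any product distribution, some $N\in\mathcal W_2(A)$ has error no larger than that of $h$.*

**Proof:** For $t=(k,b)\in A$, let $Z_t$ be the state that $M^*$ reaches on $x_1\dots x_{k-1}b$. For $k=0$ this is the start state. Let $z_t$ be a most likely value of $Z_t$. Obtain $N$ from $M^*$ by replacing $\tau_t$ with the constant map $z_t$ for every $t\in A$. By Claim 1 the transitions outside $A$ are non-merging, so $N\in\mathcal W_2(A)$.

Partition the inputs according to their last live transition $t=(k,b)$ and their suffix $x_{k+1}\dots x_l$. Each part fixes $x_k,\dots,x_l$ and leaves the earlier bits free. By independence, conditioning on a part of positive probability does not change the distribution of $Z_t$.

On such a part, the transitions after $t$ add the same fixed bit $\sigma$ in both programs. Hence

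$$M^*(x)=Z_t+\sigma,\qquad N(x)=z_t+\sigma.$$

Thus $N$ makes a best constant prediction on the part. The hypothesis $h$ is also constant there, since $g_t\in\mathcal L_k$. Averaging over the parts proves the claim. □

#### 4.4.2 Required Sample Size

**Theorem 6** *Under every product distribution,* **Proper_Eliminate** *runs in polynomial time and, with probability at least $1-\delta$, returns a program in $\mathcal W_2$ of error at most $\epsilon$. The number of examples it uses is*

$$O\!\left(\frac{l^2\,\big(l+\log(2/\delta)\big)\log(2/\delta)}{\epsilon}\right).$$

**Proof:** In each round, $h$ has error at most $1/(4q)$ with probability at least $3/4$. When it does, the program $N$ of Claim 5 is consistent with the $q$ fresh examples with probability at least $3/4$. A round therefore returns a program with probability at least $1/2$. All $r$ rounds fail to do so with probability at most $2^{-r}\le\delta/2$.

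In each round, $A$ is fixed before the $q$ examples are drawn. The probability that the round returns a program of error above $\epsilon$ is therefore at most $2^{2l+1}(1-\epsilon)^q\le\delta/(2r)$. Over all rounds this contributes at most $\delta/2$.

Finally, each of the $r$ rounds uses $O(Bq)$ examples and polynomial time. □

Since $\log^2(2/\delta)=O(1/\delta)$, this sample size is $O(l^3/(\epsilon\delta))$. Theorem 6 therefore recovers Theorem 11 of [5], up to a constant factor in the number of examples.

### 4.5 Open Questions

There are only $2^{O(l)}$ width-2 programs, so $O((l+\log(1/\delta))/\epsilon)$ examples suffice when running time is ignored. Our bound is quadratic in $l$ because each transition learns its own affine function. Can a polynomial-time learner share this work and attain the linear bound under every distribution?
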